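\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\title{Sharp Bounds on Randomization in Discrete-Time Distribution Steering with Wasserstein Terminal Cost}
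\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steering of a discrete-time stochastic linear system with quadratic control cost and squared Wasserstein terminal cost. For Gaussian data, Balci and Bakolas reduced the problem over randomized affine policies to a semi-definite program (SDP), whose solution is a deterministic state feedback when the state matrices and state covariances are non-singular. We allow arbitrary system matrices, all causal policies, and arbitrary laws with finite second moments for the initial state, the independent disturbances and the target. We prove that every optimal input at step $k$ is a state feedback plus a term confined to an explicit subspace, which does not depend on the target. The dimensions $r_k$ of these subspaces sum to at most the state dimension, whatever the horizon. If each initial and disturbance law has an atom or a density on an affine subspace, then $r_k=0$ is necessary and sufficient for all optimal controls, for all targets, to be deterministic state feedbacks at step $k$. If all these laws have such densities, a single target attains all the bounds at once. For Gaussian data, we obtain sharp rank bounds for the SDP and the exact condition under which it returns only deterministic policies for all targets.
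\end{abstract}

\section{Introduction}\label{s:intro}
This paper concerns the problem of moving the distribution of the state of a discrete-time stochastic linear system close to a target distribution with little control effort. Closeness is measured by the squared Wasserstein distance. For Gaussian data this is a Covariance Steering (CS) problem. The problem becomes convex once the controller is allowed to randomize, so it is important to know whether the optimal controller uses this freedom. We study at which steps, and in which input directions, it can do so.

\noindent\textit{Literature Review:}
The Wasserstein terminal cost was used for CS in continuous time in \cite{halder} and in discrete time in \cite{bb21}. Our starting point is the work of Balci and Bakolas \cite{bb22}. For Gaussian data, they show that the problem over randomized affine state feedbacks is equivalent to an SDP \cite[Thm.~2]{bb22}. They also show that the solution does not randomize if all state matrices $A_k$ are non-singular \cite[Thm.~3]{bb22}. Their standing assumption is that the state covariances are non-singular under every affine policy.

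Liu, Rapakoulias and Tsiotras \cite{liu} prove existence and uniqueness of a deterministic affine optimal control when the terminal mean and covariance are prescribed. They assume non-singular $A_k$, a non-singular initial covariance and reachability conditions. Without these assumptions they show that randomized affine feedback suffices. Chance constraints are added in \cite{rt}, and a randomized solution under multiplicative noise appears in \cite{bbmult}. Kumagai and Oguri \cite{kumagai} show, without invertibility assumptions, that optimal history-affine policies have deterministic Markov realizations when the cost is quadratic and the constraints are monotone in the covariance. The Wasserstein cost lacks this monotonicity, since added noise can reduce it.

For non-Gaussian data, randomized Markov policies for Gaussian mixtures are constructed in \cite{gmm} and optimized within a parametric family. Noise-free systems are treated by linear programming over measures in \cite{egb} and by dynamic programming in \cite{terpin}. The classical result on determinism is Brenier's theorem \cite{brenier,mccann}. It was extended to noise-free continuous-time linear systems in \cite{hpr,cgp}.

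\noindent\textit{Main Contributions:}
We remove the Gaussian, affine and non-singularity restrictions of \cite{bb22}, and keep only independence of the disturbances and finite second moments. From the system and from the initial and disturbance laws we define input subspaces $\cU_k$, whose dimensions $r_k$ sum to at most the state dimension $n$.

First, every optimal input is a function of the current state plus a vector in $\cU_k$ (Theorem~\ref{t:main}). If all $r_k$ vanish, the optimal control is unique. As one consequence, a time-invariant system with non-singular state matrix can randomize only during its first $n$ steps, even if all the laws are discrete. The total bound $n$ holds for minimizers under any cost on the terminal law (Corollary~\ref{c:any}).

Second, the bounds are sharp. If the initial and disturbance laws have densities on affine subspaces, one target attains all of them (Theorem~\ref{t:sharp}). If each of these laws has such a density or an atom, $r_k=0$ is the exact condition for all optimal controls to be deterministic at step $k$ for all targets (Theorem~\ref{t:iff}).

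Third, for Gaussian data we replace the hypotheses of \cite[Thm.~3]{bb22} by a necessary and sufficient range condition. Under the standing assumption of \cite{bb22}, we also show that some deterministic affine state feedback is optimal for arbitrary $A_k$ (Theorem~\ref{t:sdp}).

Some ingredients are standard. The linear program of Section~\ref{s:lp} follows \cite{derman,egb}, and the exactness of the SDP over all causal policies rests on the moment argument of \cite{gelbrich,bb22,liu}. Our exchange argument adapts the monotonicity method of optimal transport \cite{mccann} to a system with noise. The effect of earlier inputs has a noise-free analogue in the fact that optimal transport paths do not branch at intermediate times \cite[Ch.~8]{villani}.

\noindent\textit{Structure of the Paper:}
Section~\ref{s:problem} states the problem and Section~\ref{s:lp} gives its convex formulation. The bounds are proved in Section~\ref{s:upper} and their sharpness in Section~\ref{s:lower}. Section~\ref{s:sdp} treats the SDP, Section~\ref{s:examples} contains examples, and Section~\ref{s:conclusion} concludes.

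\section{Problem Formulation}\label{s:problem}
\subsection{Notation}
The image and the pseudoinverse of a matrix $S$ are $\im S$ and $S^\dagger$. For $S\succeq0$ we write $\|z\|_S^2=z\T Sz$. The set of laws on $\R^n$ with finite second moments is $\mathcal P_2(\R^n)$. Convolution is denoted by $*$, and $f_\#\pi$ is the image of a law $\pi$ under $f$. Gaussian laws $\mathcal N(\mu,\Sigma)$ may be degenerate.

A law is \emph{regular} if it has a density with respect to Lebesgue measure on some affine subspace. Point masses and Gaussian laws are regular, and so are linear images of regular laws.

\subsection{Wasserstein Distance}
For $\rho,\rho'\in\mathcal P_2(\R^n)$, let
\[
\mathcal W^2(\rho,\rho')=\min\big\{\E\|x-y\|^2 : x\sim\rho,\ y\sim\rho'\big\}.
\]
The minimum is attained \cite[Thm.~4.1]{villani}. A minimizing joint law is called an optimal coupling.

\subsection{Problem Formulation}
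Consider the system
\begin{equation}\label{e:sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad 0\le k<N,
\end{equation}
with arbitrary $A_k\in\R^{n\times n}$ and $B_k\in\R^{n\times m}$. The vectors $x_0,w_0,\dots,w_{N-1}$ are independent and have given laws in $\mathcal P_2(\R^n)$, with $\E w_k=0$. We write $\mu_0=\E x_0$, $\Sigma_0=\Cov(x_0)$ and $W_k=\Cov(w_k)$.

A \emph{control} is a sequence of square-integrable inputs, on any probability space, such that each $w_k$ is independent of $(x_0,w_0,\dots,w_{k-1},u_0,\dots,u_k)$. This includes nonlinear, history-dependent and randomized causal policies. A control is \emph{deterministic at step $k$} if $u_k$ is almost surely (a.s.) a Borel function of $x_k$.

\begin{problem}\label{p:main}
Given $R_k\succ0$, $\lambda>0$ and a target $\rho_\rd\in\mathcal P_2(\R^n)$, minimize over all controls
\[
J=\E\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\lambda\,\mathcal W^2(\law(x_N),\rho_\rd).
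\]
\end{problem}

\section{Solution via Randomized State Feedback}\label{s:lp}
Let $\Phi_k=A_{N-1}\cdots A_k$ and $\Phi_N=I$. Define
\[
z_k=\Phi_kx_k,\quad G_k=\Phi_{k+1}B_k,\quad \eta_{k+1}=\Phi_{k+1}w_k,
\]
and $\eta_0=\Phi_0x_0$. Then $z_N=x_N$ and
\begin{equation}\label{e:z}
z_0=\eta_0,\qquad z_{k+1}=z_k+G_ku_k+\eta_{k+1}.
\end{equation}
We treat the terminal cost as one more step, with an input $u_N\in\R^n$ and
\begin{equation}\label{e:extra}
G_N=I,\qquad R_N=\lambda I,\qquad \eta_{N+1}=0.
\end{equation}

A \emph{flow} of length $H\in\{N,N+1\}$ is a sequence $\pi=(\pi_k)_{k<H}$ of laws of pairs $(z,u)$, with finite second moments, such that the first marginal of $\pi_k$ is $\sigma_k$. Here $\sigma_0=\law(\eta_0)$ and
\begin{equation}\label{e:flow}
\sigma_{k+1}=\big((z+G_ku)_\#\pi_k\big)*\law(\eta_{k+1}).
\end{equation}
Its \emph{energy} is $\mathcal E(\pi)=\sum_{k<H}\int\|u\|_{R_k}^2\,\rd\pi_k$. Its \emph{kernels} $q_k(\rd u|z)$ are the conditional laws of $u$ given $z$ under $\pi_k$. The constraints are affine in $\pi$, so the following is a linear program:
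\begin{equation}\label{e:lp}
\min\big\{\mathcal E(\pi):\pi\text{ a flow},\ H=N+1,\ \sigma_{N+1}=\rho_\rd\big\}.
\end{equation}

\begin{theorem}\label{t:lp}
The minimum in \eqref{e:lp} is attained and equals the optimal value of Problem~\ref{p:main}. A control is optimal if and only if the laws of $(z_k,u_k)$, $k<N$, are the first $N$ terms of a minimizer. For any minimizer, drawing $u_k$ from $q_k(\cdot|\Phi_kx_k)$ with fresh randomness gives an optimal control.
\end{theorem}
\begin{proof}
Under any control, $\eta_{k+1}$ is independent of $(z_k,u_k)$, so the laws of these pairs form a flow of length $N$. Conversely, drawing $u_k$ from the kernels of a flow reproduces that flow, by induction on $k$. The map $(z,u)\mapsto(z,z+u)$ identifies the feasible choices of $\pi_N$ with the couplings of $\sigma_N$ and $\rho_\rd$. Hence the least value of the last term of $\mathcal E$ is $\lambda\mathcal W^2(\sigma_N,\rho_\rd)$. This proves everything except attainment.

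The zero control has finite cost. Along a minimizing sequence the second moments of the inputs are bounded, and by \eqref{e:flow} so are those of the states. A subsequence therefore converges weakly. Marginals, linear images and convolution with a fixed law are weakly continuous. Second moments and $\mathcal E$ are weakly lower semicontinuous. So the limit is a minimizer.
\end{proof}

\section{Dimension of the Randomization}\label{s:upper}
\begin{definition}
A unit vector $b$ is \emph{diffuse} for a random vector $\eta$ if the conditional law of $\eta$ given $(I-bb\T)\eta$ a.s.\ has no atoms. Let $\cD_j$ be the span of the vectors that are diffuse for $\eta_j$, and set
\begin{align}
\cV_k&=\sum_{j\le k}\cD_j+\sum_{j<k}\im G_j,\label{e:V}\\
r_k&=\dim(\cV_k+\im G_k)-\dim\cV_k,\label{e:r}\\
\cU_k&=R_k^{-1}G_k\T\cV_k^\perp .\label{e:U}
\end{align}
\end{definition}

If $\eta_j$ has an atom, then $\cD_j=\{0\}$. If its law is regular, then by Fubini's theorem the diffuse vectors are exactly the unit vectors parallel to the supporting affine subspace. In that case $\cD_j=\im\Cov(\eta_j)$.

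The kernel of $G_k\T$ on $\cV_k^\perp$ is $(\cV_k+\im G_k)^\perp$, and $\cV_k+\im G_k\subset\cV_{k+1}$. Therefore
\begin{equation}\label{e:budget}
\dim\cU_k=r_k,\qquad\sum_{k=0}^{N-1}r_k\le n-\dim\cD_0 .
\end{equation}
None of these objects depends on $\rho_\rd$ or $\lambda$.

Call a flow \emph{efficient} if it has least energy among the flows with the same length $H$ and the same last law $\sigma_H$. A \emph{splitting of $\pi$ at step $k$} is a pair of flows $\pi^+,\pi^-$ such that $\pi=\frac12(\pi^++\pi^-)$ and $\pi_l^+=\pi_l^-$ for $l<k$. For a splitting, put
\[
d_l=\int u\,\rd\pi_l^+-\int u\,\rd\pi_l^-,\qquad l<H.
\]
The next two lemmas show that, for an efficient flow, these differences are generated by a single vector, which is orthogonal to earlier input directions and to earlier diffuse directions.

\begin{lemma}\label{l:costate}
For every splitting of an efficient flow at step $k$, there is $p\in\R^n$ such that $R_ld_l=G_l\T p$ for all $l<H$. In particular, $p\perp\im G_l$ for $l<k$.
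\end{lemma}
\begin{proof}
Let $(\delta_l)_{l<H}$ satisfy $\sum_lG_l\delta_l=0$, and let $t\in\R$. Translate $\pi_l^\pm$ by $\pm t(\sum_{i<l}G_i\delta_i,\ \delta_l)$. This gives two flows whose last laws are unchanged. Their average has last law $\sigma_H$ and energy
\[
\mathcal E(\pi)+t\sum_l\delta_l\T R_ld_l+t^2\sum_l\|\delta_l\|_{R_l}^2 .
\]
By efficiency the coefficient of $t$ is zero. Thus $(R_ld_l)_l$ is orthogonal to the kernel of $[G_0\ \cdots\ G_{H-1}]$, so it lies in the image of the transpose. The last assertion holds because $d_l=0$ for $l<k$.
\end{proof}

Write $\cR_j=\sum_{j\le l<H}\im G_l$ for the displacements that can still be produced from step $j$ on.

\begin{lemma}\label{l:exchange}
In the setting of Lemma~\ref{l:costate}, let $j\le k$ and let $b\in\cR_j$ be diffuse for $\eta_j$. Then $p\T b=0$.
\end{lemma}
\begin{proof}
Let $\Pi=I-bb\T$. We first note that $b$ is diffuse for $X\sim\sigma_j$. By \eqref{e:flow} we may write $X=Z+\eta_j$ with $Z$ independent of $\eta_j$. The conditional law of $X$ given $(Z,\Pi\eta_j)$ has no atoms. Its conditional law given $\Pi X$ is a mixture of these laws, so it has no atoms either.

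Write $b=\sum_{l\ge j}G_l\delta_l$ and $c=\sum_{l\ge j}\|\delta_l\|_{R_l}^2$. Since $j\le k$, both flows $\pi^\pm$ have state law $\sigma_j$ at step $j$. For $s\in\{+,-\}$, let $g_s(z)$ be the expectation of $\sum_{l\ge j}\delta_l\T R_lu_l$ when \eqref{e:z} starts at $z_j=z$ and is driven by the kernels of $\pi^s$. Then $g_s\in L^2(\sigma_j)$, and Lemma~\ref{l:costate} gives
\begin{equation}\label{e:gap}
\int(g_+-g_-)\,\rd\sigma_j=\sum_{l\ge j}\delta_l\T R_ld_l=p\T b .
\end{equation}
Put $h_s(z)=g_s(z)+c\,b\T z$. It suffices to show that $h_+=h_-$ almost everywhere for $\sigma_j$.

\emph{Step 1: an exchange.} Let $X\sim\sigma_j$, and let $X'$ be a conditionally independent copy of $X$ given $\Pi X$. Then $X'=X+tb$ for a square-integrable scalar $t$. Since $b$ is diffuse, $t\ne0$ a.s. Let $s,s'$ be fair signs, independent of each other and of $(X,X')$, and set
\[
\Delta=t\,\big(h_{s'}(X')-h_s(X)\big),\qquad\theta=t\,\mathbf 1_{\{\Delta<0\}}.
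\]
Swapping $(X,s)$ with $(X',s')$ preserves their joint law, preserves $\Delta$, and changes the sign of $\theta$. The vector $X+\theta b$ equals $X'$ on $\{\Delta<0\}$ and $X$ elsewhere. By this symmetry it has law $\sigma_j$.

Run \eqref{e:z} from $z_j=X$ with the kernels of $\pi^s$, using disturbances and random draws that are independent of $(X,s,X',s')$. Then $(z_l,u_l)\sim\frac12(\pi^+_l+\pi^-_l)=\pi_l$ for $l\ge j$. Define
\[
\tilde u_l=u_l-\theta\delta_l,\qquad \tilde z_l=z_l+\theta\sum_{i\ge l}G_i\delta_i .
\]
These variables obey the recursion in \eqref{e:z}, and $\eta_{l+1}$ is independent of $(\tilde z_l,\tilde u_l)$. Moreover, $\tilde z_j=X+\theta b\sim\sigma_j$ and $\tilde z_H=z_H$. Their laws, preceded by $\pi_0,\dots,\pi_{j-1}$, therefore form a flow $\tilde\pi$ with last law $\sigma_H$. Using the symmetry again,
\begin{align*}
\mathcal E(\tilde\pi)-\mathcal E(\pi)
&=\E\big[-2\theta g_s(X)+c\theta^2\big]\\
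&=\E\big[\theta\big(g_{s'}(X')-g_s(X)\big)+c\theta^2\big]\\
&=\E\big[\Delta\,\mathbf 1_{\{\Delta<0\}}\big].
\end{align*}
Efficiency forces $\Delta\ge0$ a.s.

\emph{Step 2: monotonicity.} For rational $\alpha$, let
\[
E_\alpha=\{z:\min_sh_s(z)<\alpha<\max_sh_s(z)\}.
\]
If $X,X'\in E_\alpha$ and $t\ne0$, then at least one of the four sign pairs gives $\Delta<0$. Hence
\[
0=\Prob(X,X'\in E_\alpha)=\E\big[\Prob(X\in E_\alpha\,|\,\Pi X)^2\big],
\]
and $\sigma_j(E_\alpha)=0$. The countably many sets $E_\alpha$ cover $\{h_+\ne h_-\}$, so \eqref{e:gap} gives $p\T b=0$.
\end{proof}

\begin{lemma}\label{l:support}
Let $\pi$ be efficient and $k<H$. Let $\cV$ be spanned by the spaces $\im G_j$, $j<k$, and by the vectors of $\cR_j$ that are diffuse for $\eta_j$, $j\le k$. Put $\kappa(z)=\int u\,q_k(\rd u|z)$. Then, $\pi_k$-a.s.,
\[
u-\kappa(z)\in R_k^{-1}G_k\T\cV^\perp .
\]
\end{lemma}
\begin{proof}
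Fix $a$ with $G_ka\in\cV$. Let $\phi(u)=a\T R_ku$ and
\[
f(z,u)=\tfrac12\Big(\tanh\phi(u)-\int\tanh\phi(u')\,q_k(\rd u'|z)\Big).
\]
Since $|f|\le1$ and $f$ has conditional mean zero, $(1\pm f)q_k$ are probability kernels. Generate $\pi^\pm$ with these kernels at step $k$ and with $q_l$ at every other step. By linearity $\pi=\frac12(\pi^++\pi^-)$. In particular $\pi^\pm$ have finite second moments, and they form a splitting at step $k$.

Lemmas~\ref{l:costate} and~\ref{l:exchange} give $p\perp\cV$, so
\[
0=p\T G_ka=a\T R_kd_k=\int\Cov_{q_k(\cdot|z)}(\phi,\tanh\phi)\,\rd\sigma_k .
\]
Since $\tanh$ is strictly increasing, the integrand is non-negative, and it vanishes only if $\phi$ is $q_k(\cdot|z)$-a.s.\ constant. Thus $a\T R_k(u-\kappa(z))=0$ a.s. Apply this to a basis of $\{a:G_ka\in\cV\}$. The orthogonal complement of this space is $G_k\T\cV^\perp$, which proves the claim.
\end{proof}

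We can now state the main result.

\begin{theorem}\label{t:main}
Every optimal control for Problem~\ref{p:main} satisfies
\begin{equation}\label{e:structure}
u_k=\kappa_k(\Phi_kx_k)+\nu_k,\qquad\nu_k\in\cU_k\ \text{a.s.},
\end{equation}
for some Borel maps $\kappa_k$, where $\sum_k\dim\cU_k\le n-\dim\cD_0$. In particular, it is deterministic at every step with $r_k=0$, and hence at all but at most $n$ steps. If all $r_k$ vanish, the optimal control is unique: any two optimal controls are a.s.\ generated by the same deterministic state feedback.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:lp}, an optimal control extends to a minimizer of \eqref{e:lp}, which is an efficient flow of length $N+1$. Since $G_N=I$, we have $\cR_j=\R^n$ for all $j$. Lemma~\ref{l:support} therefore applies with $\cV=\cV_k$ and gives \eqref{e:structure}. The bound on the dimensions is \eqref{e:budget}.

Suppose that all $r_k$ vanish, and take two optimal controls. The average of their extended flows also minimizes \eqref{e:lp}. By Lemma~\ref{l:support}, its $k$th term is concentrated on the graph of a map $\kappa_k$, for each $k<N$. Both flows are then concentrated on this graph.
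\end{proof}

\begin{corollary}\label{c:cases}
The following hold for arbitrary disturbance and target laws.
\begin{enumerate}
\item[(a)] If all $A_k$ are non-singular and $x_0$ has a density on $\R^n$, the optimal control is unique and deterministic at all steps.
\item[(b)] Let $A_k=A$ and $B_k=B$, with an arbitrary initial law. Every optimal control is deterministic at the steps $n\le k<N-n$. If $A$ is non-singular, this holds at all steps $k\ge n$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $\cD_0=\R^n$. For (b), let $\mathcal C=\sum_{i<n}A^i\im B$. For $k\ge n$,
\[
\sum_{j<k}\im G_j=A^{N-k}\mathcal C,\qquad\im G_k\subset A^{N-k-1}\mathcal C .
\]
The decreasing chain $A^i\mathcal C$ is constant for $i\ge n$, and for $i\ge0$ if $A$ is non-singular. So $r_k=0$ at the stated steps.
\end{proof}

The Wasserstein cost entered the proof of \eqref{e:structure} only through $\cR_j=\R^n$. This gives a result for other terminal costs, including hard constraints.

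\begin{corollary}\label{c:any}
Replace the terminal cost by $F(\law(x_N))$, for any $F:\mathcal P_2(\R^n)\to(-\infty,\infty]$. In \eqref{e:V}, replace $\cD_j$ by the span of the diffuse vectors of $\eta_j$ that lie in $\sum_{j\le l<N}\im G_l$. Then every minimizer with finite cost satisfies \eqref{e:structure} with the resulting subspaces, whose dimensions sum to at most $n$.
\end{corollary}
\begin{proof}
Every flow of length $N$ is realized by a control, so the flow of a minimizer is efficient. Apply Lemma~\ref{l:support} with $H=N$. The derivation of \eqref{e:budget} is unchanged.
\end{proof}

\section{Sharpness of the Bounds}\label{s:lower}
In this section the system, the weights $R_k$ and $\lambda$, and the initial and disturbance laws are fixed. Only the target is chosen.

\begin{theorem}\label{t:sharp}
Let the laws of $x_0,w_0,\dots,w_{N-1}$ be regular. There is a target $\rho_\rd$ with non-singular covariance for which some optimal control has the form \eqref{e:structure} with affine $\kappa_k$ and fresh Gaussian vectors $\nu_k$ such that
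\[
\rank\Cov(\nu_k)=r_k\quad\text{for all }k<N.
\]
If the given laws are Gaussian, then $\rho_\rd$ is Gaussian and all optimal controls have the same laws of $(z_k,u_k)$. In that case, no optimal control is deterministic at a step where $r_k>0$ and $\Phi_k$ is non-singular.
\end{theorem}
\begin{proof}
After translating all $z_k$ and the target by $-\Phi_0\mu_0$, we may assume $\E\eta_0=0$. Then $\eta_j\in\cD_j$ a.s., so $z_k\in\cV_k$ a.s.\ under every control.

\emph{Step 1: quadratic forms.} Let $\cV_k'=\cV_k+\im G_k$ and choose $\cF_k$ with $\cV_{k+1}=\cV_k'\oplus\cF_k$. Take $S_0\succeq0$ with image $\cV_0\oplus\cF_0\oplus\dots\oplus\cF_{N-1}$, and set
\[
S_{k+1}=S_k+G_kR_k^{-1}G_k\T .
\]
Since $\im S_{k+1}=\im S_k+\im G_k$, induction gives
\[
\im S_k=\cV_k\oplus\cF_k\oplus\dots\oplus\cF_{N-1}.
\]
Hence $\rank S_{k+1}-\rank S_k=r_k$. Because $\ker S_{k+1}=\ker S_k\cap\ker G_k\T$, the space $G_k\T\ker S_k$ has dimension $r_k$.

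For $z\in\im S_k$ and any $u$, put $z'=z+G_ku$ and $p=S_{k+1}^\dagger z'$. Expanding the squares shows that
\begin{multline}\label{e:square}
\|u\|_{R_k}^2+\|z\|_{S_k^\dagger}^2-\|z'\|_{S_{k+1}^\dagger}^2\\
=\|u-R_k^{-1}G_k\T p\|_{R_k}^2+\|z-S_kp\|_{S_k^\dagger}^2 .
\end{multline}
Denote this quantity by $e_k(z,u)\ge0$. It vanishes exactly when
\begin{equation}\label{e:back}
z=S_kS_{k+1}^\dagger z',\qquad u=R_k^{-1}G_k\T S_{k+1}^\dagger z'.
\end{equation}

\emph{Step 2: the control and the target.} Let $\theta_0,\dots,\theta_N$ be fresh independent vectors, with $\theta_k$ standard Gaussian on $\ker S_k$. Consider
\[
u_k^\star=R_k^{-1}G_k\T p_k,\qquad p_k=S_k^\dagger z_k^\star+\theta_k .
\]
The injected noise $R_k^{-1}G_k\T\theta_k$ lies in $\cU_k$, and its covariance has rank $r_k$. We have $S_kp_k=z_k^\star$ and $S_{k+1}p_k=z_k^\star+G_ku_k^\star$. So $p_k$ differs from the vector $p$ in \eqref{e:square} by an element of $\ker S_{k+1}$, and $e_k(z_k^\star,u_k^\star)=0$.

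Let $T=I+S_N^\dagger/\lambda$, and let $\Pi$ be the orthogonal projector onto $\cV_N=\im S_N$. The matrix $T$ is positive definite and maps $\cV_N$ onto itself. Define
\[
y^\star=Tz_N^\star+\theta_N,\qquad\rho_\rd=\law(y^\star).
\]

\emph{Step 3: optimality.} For $z\in\cV_N$ and $y\in\R^n$,
\begin{multline*}
\lambda\|z-y\|^2+\|z\|_{S_N^\dagger}^2\\
=\lambda\|z-T^{-1}\Pi y\|_T^2+\lambda\big(\|y\|^2-\|\Pi y\|_{T^{-1}}^2\big).
\end{multline*}
Take any control and any $y\sim\rho_\rd$ coupled with $z_N$. Sum the expectations of \eqref{e:square}, using that $\eta_{k+1}$ is centered and independent of $(z_k,u_k)$. With the last identity, this gives
\begin{multline}\label{e:verify}
\E\sum_{k<N}\|u_k\|_{R_k}^2+\lambda\E\|z_N-y\|^2\\
=c_0+\sum_{k<N}\E\,e_k(z_k,u_k)+\lambda\E\|z_N-T^{-1}\Pi y\|_T^2 ,
\end{multline}
where
\[
c_0=\lambda\E\big[\|y\|^2-\|\Pi y\|_{T^{-1}}^2\big]-\sum_{j\le N}\E\|\eta_j\|_{S_j^\dagger}^2
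\]
depends on neither the control nor the coupling. The pair $(u^\star,y^\star)$ attains $c_0$, so $u^\star$ is optimal.

\emph{Step 4: the remaining claims.} We show by induction that $\im\Cov(z_k^\star)=\cV_k$. This holds for $k=0$. If it holds for $k$, the covariance of the stacked vector $(z_k^\star,u_k^\star)$ has rank $\dim\cV_k+r_k=\dim\cV_k'$. By \eqref{e:back}, this vector is a linear function of $z_k^\star+G_ku_k^\star\in\cV_k'$. The covariance of the latter therefore has image $\cV_k'$, and adding $\eta_{k+1}$ gives $\cV_{k+1}$. It follows that $\Cov(y^\star)\succ0$.

Now let the given laws be Gaussian. Then $y^\star$ is Gaussian. By \eqref{e:verify}, every optimal control satisfies \eqref{e:back} a.s.\ at all steps, and has $\law(z_N)=\law(z_N^\star)$. The characteristic function of $\eta_{k+1}$ has no zeros, so the law of $z_{k+1}$ determines that of $z_k+G_ku_k$. By \eqref{e:back} it also determines the law of $(z_k,u_k)$. Backward induction shows that these laws are the same for all optimal controls. Finally, if $\Phi_k$ is non-singular, a function of $x_k$ is a function of $z_k$, and $u_k^\star$ is not a function of $z_k^\star$ when $r_k>0$.
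\end{proof}

A different argument also covers laws with atoms, such as discrete disturbances.

\begin{theorem}\label{t:iff}
Suppose that the law of each of $x_0,w_0,\dots,w_{N-1}$ is regular or has an atom, and fix $k<N$. Then $r_k=0$ if and only if, for every target, every optimal control is deterministic at step $k$.
\end{theorem}
\begin{proof}
If $r_k=0$, Theorem~\ref{t:main} applies. Let $r_k>0$, and choose a unit vector $p\perp\cV_k$ with $G_k\T p\ne0$. Put $\zeta_l=p\T z_l$ and $g_l=G_l\T p$ for $l<N$, and $\zeta_N=p\T z_N$. Since $g_l=0$ for $l<k$, we have $\zeta_k=\sum_{j\le k}p\T\eta_j$ under every control. If $\eta_j$ is regular, the corresponding summand is constant, because $p\perp\cD_j$. Otherwise it has an atom. By independence, $\zeta_k$ has an atom of some mass $\alpha>0$.

Consider Problem~\ref{p:main} for the scalar system
\[
\zeta_{l+1}=\zeta_l+g_l\T u_l+p\T\eta_{l+1}
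\]
with target $\mathcal N(0,\tau^2)$. Theorem~\ref{t:lp} provides an optimal control that draws $u_l$ from a kernel depending on $\zeta_l$. Apply this control to the full system. Couple $Y\sim\mathcal N(0,\tau^2)$ optimally with $\zeta_N$, and set
\[
\rho_\rd=\law\big(z_N+(Y-\zeta_N)p\big).
\]
The projection of $\rho_\rd$ on $p$ is $\mathcal N(0,\tau^2)$, and projection does not increase $\mathcal W$. So the full cost of every control is at least the scalar optimal value. Our control attains this value, and is therefore optimal for $\rho_\rd$.

We show that it is not deterministic at step $k$ for large $\tau$. In the scalar problem, put $u_N=Y-\zeta_N$, $g_N=1$, $R_N=\lambda$, and
\[
\xi=\sum_{j\le N}p\T\eta_j,\qquad\Gamma=\sum_{l\le N}g_l\T R_l^{-1}g_l .
\]
Since $\sum_{l\le N}g_l\T u_l=Y-\xi$, the optimal value equals
\[
\frac{\E(Y-\xi)^2}{\Gamma}+\sum_{l\le N}\E\Big\|u_l-R_l^{-1}g_l\frac{Y-\xi}{\Gamma}\Big\|_{R_l}^2 .
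\]
The first term is at least $\tau^2/\Gamma-O(\tau)$. A competing control draws $Y'\sim\mathcal N(0,\tau^2)$ independently at time $0$ and uses $R_l^{-1}g_lY'/\Gamma$ for $l<N$. Coupling its terminal state with $Y'$ shows that its cost is at most $\tau^2/\Gamma+\lambda\E\xi^2$. Hence the sum above is $O(\tau)$.

As $\tau\to\infty$, $g_k\T u_k/\tau$ therefore converges in law to a Gaussian with standard deviation $g_k\T R_k^{-1}g_k/\Gamma>0$. The distribution functions converge uniformly, so for large $\tau$ the law of $u_k$ has no atom of mass $\alpha$ or more. Then $u_k$ is not a function of $\zeta_k$. Its conditional law given $x_k$ equals its conditional law given $\zeta_k$, so it is not a function of $x_k$ either.
\end{proof}

\section{SDP Formulation for Gaussian Data}\label{s:sdp}
Let $x_0$ and all $w_k$ be Gaussian, and let $\rho_\rd=\mathcal N(\mu_\rd,\Sigma_\rd)$. Any of the covariances may be singular. Consider the SDP
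\begin{subequations}\label{e:sdp}
\begin{align}
\min\ &\sum_{k<N}\big(\|v_k\|_{R_k}^2+\tr(R_kM_k)\big)+\lambda\|\mu_N-\mu_\rd\|^2\nonumber\\
&\quad+\lambda\tr(\Sigma_N+\Sigma_\rd-2C)\\
\text{s.t. }&\mu_{k+1}=A_k\mu_k+B_kv_k,\\
&\Sigma_{k+1}=[A_k\ B_k]\,\Xi_k\,[A_k\ B_k]\T+W_k,\\
&\Xi_k=\begin{bmatrix}\Sigma_k&P_k\T\\P_k&M_k\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\Sigma_N&C\\C\T&\Sigma_\rd\end{bmatrix}\succeq0 .
\end{align}
\end{subequations}
This is the SDP of \cite{bb22}, with the terminal constraint written in a form that allows singular $\Sigma_\rd$. In either form, minimizing over the auxiliary matrix gives the squared Wasserstein distance between two Gaussian laws. To a feasible point we associate the control
\begin{equation}\label{e:affine}
u_k=v_k+P_k\Sigma_k^\dagger(x_k-\mu_k)+n_k,
\end{equation}
where $n_k\sim\mathcal N(0,Q_k)$ is fresh and $Q_k=M_k-P_k\Sigma_k^\dagger P_k\T$. Let $\Sigma_k^\circ$ be the covariance of $x_k$ under the zero control.

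\begin{theorem}\label{t:sdp}
For Gaussian data, the following hold.
\begin{enumerate}
\item[(a)] The SDP has a minimizer, and for every minimizer the control \eqref{e:affine} is optimal for Problem~\ref{p:main}.
\item[(b)] Every minimizer satisfies $\im Q_k\subset\cU_k$. Hence
\[
\rank Q_k\le r_k,\quad\sum_k\rank Q_k\le n-\rank(\Phi_0\Sigma_0).
\]
For some target with $\Sigma_\rd\succ0$, some minimizer has $\rank Q_k=r_k$ for all $k$.
\item[(c)] All minimizers have $Q_0=\dots=Q_{N-1}=0$, for all targets with $\Sigma_\rd\succ0$, if and only if
\begin{equation}\label{e:range}
\im(\Phi_{k+1}B_k)\subset\im(\Phi_k\Sigma_k^\circ)\quad\text{for all }k<N.
\end{equation}
\item[(d)] If $\Sigma_0\succ0$, there is an optimal control in which each $u_k$ is an affine function of $(x_0,x_k)$. If moreover the state covariances are non-singular under every deterministic affine state feedback, each $u_k$ can be taken to be an affine function of $x_k$ alone.
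\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take any control and an optimal coupling $(x_N,y)$. Use the means and covariances of $(x_k,u_k)$ as variables, and let $C$ be the cross-covariance of $x_N$ and $y$. This is a feasible point with objective value $J$. Conversely, at a feasible point $\Xi_k\succeq0$ implies $Q_k\succeq0$ and $P_k\Sigma_k^\dagger\Sigma_k=P_k$. Thus \eqref{e:affine} produces Gaussian states and inputs with the given moments. The Gaussian coupling with cross-covariance $C$ shows that its cost is at most the objective value. Since Problem~\ref{p:main} has a solution, (a) follows.

(b) By (a) and Theorem~\ref{t:main}, the conditional law of $u_k$ given $x_k$ is concentrated on a translate of $\cU_k$. Its covariance is $Q_k$, so $\im Q_k\subset\cU_k$. The rank bounds follow from \eqref{e:budget} and $\cD_0=\im(\Phi_0\Sigma_0)$. For equality, take the moments of the control in Theorem~\ref{t:sharp}. They form a minimizer with $Q_k=\Cov(\nu_k)$.

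(c) By (b), the stated property holds if and only if $\im G_k\subset\cV_k$ for all $k$. By induction on $k$, this is equivalent to $\im G_k\subset\sum_{j\le k}\cD_j$ for all $k$. The last space is the image of $\sum_{j\le k}\Cov(\eta_j)=\Phi_k\Sigma_k^\circ\Phi_k\T$, which equals $\im(\Phi_k\Sigma_k^\circ)$.

(d) Under an optimal control \eqref{e:affine}, the pair $(z_k,u_k)$ is Gaussian. By Theorem~\ref{t:main}, the conditional covariance of $u_k$ given $z_k$ has rank at most $r_k$. So there are matrices $L_k,\Lambda_k$ such that any control of the form
\[
u_k=v_k+L_k(z_k-\Phi_k\mu_k)+\Lambda_k\theta_k,
\]
with $\theta_k\sim\mathcal N(0,I_{r_k})$ independent of $z_k$, has the same flow and is optimal. We extract $\theta_k$ from the part of the state that $\Phi_k$ or $\Phi_0$ discards.

Let $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let the columns of $O$ be an orthonormal basis of $\ker(\Phi\Sigma^{1/2})$. Then $O\T\Sigma^{-1/2}(x-\mu)$ is a standard Gaussian vector of dimension $n-\rank\Phi$, independent of $\Phi x$.

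Apply this to $x_0$ and $\Phi_0$. Since $\sum_kr_k\le n-\rank\Phi_0$, we can take $\theta_0,\dots,\theta_{N-1}$ to be disjoint blocks of the resulting vector. Then $z_k$ depends only on $z_0$, the earlier blocks and the disturbances, so it is independent of $\theta_k$. This proves the first claim.

For the second claim, build the feedback step by step. At step $k$ the state is Gaussian with non-singular covariance, and $z_k-\Phi_0\mu_0\in\cV_k$ a.s. Hence $\dim\cV_k\ge\rank\Phi_k$ and $r_k\le n-\rank\Phi_k$. We can therefore extract $\theta_k$ from $x_k$, using $\Phi=\Phi_k$.
\end{proof}

\begin{remark}
If all $A_k$ and $\Sigma_0$ are non-singular, the right-hand side of \eqref{e:range} is $\R^n$. So (c) contains \cite[Thm.~3]{bb22}. The hypothesis of the second claim in (d) follows from \cite[Assumption~1]{bb22}. By the first claim in (d), the inequality of \cite[Thm.~1]{bb22} between randomized state feedback and state history feedback is an equality for all $A_k$ when $\Sigma_0\succ0$.
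\end{remark}

\section{Examples}\label{s:examples}
The examples are computed by hand, and $e_1,e_2$ is the standard basis of $\R^2$.

\begin{example}[Known initial state]
Take the double integrator $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=e_2$, with $x_0=0$ and $N\ge2$. Then $r_0=1$, and $r_k=0$ for all $k\ge2$, whatever the disturbance laws. If $w_0$ is discrete, or acts only on the velocity, then $\cV_1=\im(\Phi_2AB)$ and $r_1=1$. If $w_0$ has a density on the position axis, then $\cV_1=\R^2$ and $r_1=0$.
\end{example}

\begin{example}[Singular dynamics]
Let $A=\Sigma_0=\operatorname{diag}(1,0)$ with Gaussian $x_0$. For every choice of $B$ and of the disturbances, $\cV_k$ is spanned by $e_1$ for all $k<N$. If $B=e_1$, all $r_k$ vanish. The optimal control is then unique and deterministic, although both $A$ and $\Sigma_0$ are singular. If $B=e_1+e_2$, then $r_{N-1}=1$ and all other $r_k$ vanish. So the final steps cannot all be included in the first claim of Corollary~\ref{c:cases}(b).
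\end{example}

\begin{example}[Hard terminal constraint]
Let $\alpha,\beta,\theta$ be independent standard normal scalars. Take $N=2$, $A_k=I$, $B_0=e_1$, $B_1=e_1+e_2$, $x_0=\alpha e_1$, $w_0=\beta e_2$ and $w_1=0$. Then $r_0=r_1=0$, so Problem~\ref{p:main} has a unique, deterministic solution for every $\lambda$ and every target.

Now require instead that $x_2$ have the law of $(\theta,\beta+\theta)$. The control $u_0=-\alpha$, $u_1=\theta$ is feasible. For any feasible control, the difference of the terminal coordinates is $\beta-(\alpha+u_0)$. Its second moment must be one, which forces $u_0=-\alpha$. The constraint then makes $u_1$ standard normal and independent of $x_1=\beta e_2$. Thus Corollary~\ref{c:any} would be false with the original spaces $\cD_j$.
\end{example}

\section{Conclusion}\label{s:conclusion}
For linear systems with independent additive disturbances and laws with finite second moments, we showed that optimal Wasserstein steering randomizes only in explicit input subspaces, of total dimension at most $n$. The bounds are attained for regular initial and disturbance laws. They give an exact test for determinism over all targets when each of these laws is regular or has an atom. For Gaussian data they become sharp rank bounds for the SDP of \cite{bb22}.

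Two questions remain open here. For laws that are neither regular nor have an atom, we proved only that $r_k=0$ is sufficient. For non-Gaussian data the program \eqref{e:lp} is infinite-dimensional, and we have not addressed the computation of the feedback maps.

\begin{thebibliography}{99}
\bibitem{halder} A. Halder and E. D. B. Wendel, ``Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{bb21} I. M. Balci and E. Bakolas, ``Covariance steering of discrete-time stochastic linear systems based on Wasserstein distance terminal cost,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.
\bibitem{bb22} I. M. Balci and E. Bakolas, ``Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost,'' arXiv:2205.10740, 2022.
\bibitem{liu} F. Liu, G. Rapakoulias, and P. Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~4, pp.~2289--2304, 2025.
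\bibitem{rt} G. Rapakoulias and P. Tsiotras, ``Discrete-time optimal covariance steering via semidefinite programming,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~1802--1807, 2023.
\bibitem{bbmult} I. M. Balci and E. Bakolas, ``Covariance steering of discrete-time linear systems with mixed multiplicative and additive noise,'' arXiv:2210.01743, 2022.
\bibitem{kumagai} N. Kumagai and K. Oguri, ``On the optimality of Markovian policies for chance-constrained covariance steering,'' arXiv:2608.22589, 2026.
\bibitem{gmm} G. Rapakoulias, F. Liu, and P. Tsiotras, ``Schr\"odinger bridges and density steering problems for Gaussian mixtures models in discrete-time,'' arXiv:2604.01144, 2026.
\bibitem{egb} K. Elamvazhuthi, P. Grover, and S. Berman, ``Optimal transport over deterministic discrete-time nonlinear systems using stochastic feedback laws,'' arXiv:1804.03108, 2018.
\bibitem{terpin} A. Terpin, N. Lanzetti, and F. D\"orfler, ``Dynamic programming in probability spaces via optimal transport,'' \emph{SIAM J. Control Optim.}, vol.~62, no.~2, pp.~1183--1206, 2024.
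\bibitem{brenier} Y. Brenier, ``Polar factorization and monotone rearrangement of vector-valued functions,'' \emph{Comm. Pure Appl. Math.}, vol.~44, pp.~375--417, 1991.
\bibitem{mccann} R. J. McCann, ``Existence and uniqueness of monotone measure-preserving maps,'' \emph{Duke Math. J.}, vol.~80, pp.~309--323, 1995.
\bibitem{hpr} A. Hindawi, J.-B. Pomet, and L. Rifford, ``Mass transportation with LQ cost functions,'' arXiv:1105.4037, 2011.
\bibitem{cgp} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal transport over a linear dynamical system,'' arXiv:1502.01265, 2015.
\bibitem{derman} C. Derman and R. E. Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Ann. Math. Statist.}, vol.~37, pp.~276--278, 1966.
\bibitem{gelbrich} M. Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces,'' \emph{Math. Nachr.}, vol.~147, pp.~185--203, 1990.
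\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
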